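\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\M}{\mathfrak{M}}

\title{Exact simulation of compound Poisson laws from series representations: Lower bounds and algorithms of optimal order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mai and Scherer simulate a compound Poisson law from the Bondesson class by a finite series. On average, it evaluates the quantile function of the normalized Stieltjes measure $\beta$ times, where $\beta$ is the intensity. We determine how far this can be improved when the law is accessible only through such evaluations. As $\beta\to\infty$, the best exact algorithm needs of order $\beta^{1/3}$ expected evaluations in the worst case, and this order is also attained by the expected runtime in real arithmetic. More generally, we consider the integral of a non-increasing function over $(0,\beta]$ with respect to a compound Poisson subordinator of unit intensity. The optimal order is $\beta^{1/3}$ if the jump law has finite variance and a uniform component. It is $\beta^{(\alpha-1)/(2\alpha-1)}$ if the jump law has a density of order $x^{-1-\alpha}$ at infinity, $1<\alpha<2$. The latter lower bound is caused by exactness itself: it already holds for integrands with values in $[1,2]$, for which a vanishing total variation error is achievable with a smaller power of $\beta$. For discrete jump laws, which cover the inverse L\'evy measure series, the optimal cost is exactly $\beta$.
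\end{abstract}

\noindent\textbf{Keywords:} exact simulation; Bondesson class; compound Poisson law; series representation; lower bound; Bernoulli factory.\\
\textbf{2020 AMS Subject Classification:} 65C10; 60E07; 68Q17.

\section{Introduction}

A compound Poisson law on $[0,\infty)$ belongs to the \emph{Bondesson class} if its Laplace exponent has the form $x\mapsto\int x/(x+u)\,\rho(\dd u)$ with a finite measure $\rho$ on $(0,\infty)$, called its \emph{Stieltjes measure}; see \cite{SSV} for background. Write $\rho((0,x])=\beta\,G(x)$ with a distribution function $G$, so that $\beta$ is the intensity of the law. Building on \cite{Bondesson}, Mai and Scherer \cite[Example 4.5]{MS} obtain an exact sample as
\begin{equation}\label{MSseries}
\sum_{k\ge1}\frac{J_k}{G^{-1}(\tau_k/\beta)}\,\mathbf 1_{\{\tau_k\le\beta\}},
\end{equation}
where the $\tau_k$ are the arrival times of a standard Poisson process and the $J_k$ are independent unit exponentials. The method is intended for laws of which only $G^{-1}$ is easy to evaluate.

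Formula \eqref{MSseries} is a special case of their representation $H_1=\int-\log F(s-)\,\dd L_s$ of infinitely divisible laws by a distribution function $F$ and a subordinator $L$. Suppose that the support of $\dd F$ has end points $0$ and $\beta$, and that $L$ is compound Poisson with unit intensity and iid jumps $J_k$. With $f(s):=-\log F(s-)$, the variable $H_1$ becomes
\begin{equation}\label{series}
X_f:=\int_{(0,\beta]}f\,\dd L=\sum_{k\ge1}J_k\,f(\tau_k)\,\mathbf 1_{\{\tau_k\le\beta\}}.
\end{equation}
The choice $J_k\equiv1$ gives the inverse L\'evy measure series of \cite{FK,Bondesson}, see \cite[Example 4.2]{MS}.

Summing \eqref{series} takes $\beta$ evaluations of $f$ on average. This article asks how many evaluations an arbitrary exact algorithm needs. Fast generators for sums are known when analytical information, such as a characteristic function, is available \cite[Chapter XIV]{Devroye}. Minimax bounds for rejection sampling from evaluations of the target probabilities are given in \cite{Chewi}. For exact simulation from evaluations of $f$, we know of no earlier bound other than $\beta$. Our contributions are arranged as follows.

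\begin{itemize}
\item \textbf{Section \ref{sec_model}:} We define the minimal worst-case cost $Q_L(\beta)$ and state the main result, Theorem \ref{main}. For the Bondesson class, $Q_L(\beta)$ has order $\beta^{1/3}$. Jump laws with power-law densities produce every exponent in $(0,1/3)$, and for discrete jump laws the series cannot be improved at all.

\item \textbf{Section \ref{sec_lower}:} We derive a lower bound from the Bernstein function of $L$. The closest earlier result is due to Novak \cite{Novak}: adaptive randomized quadrature of bounded monotone functions with $m$ evaluations has optimal error of order $m^{-3/2}$, see also \cite{GGM}. We borrow the staircase inputs common in that literature. For heavy-tailed jumps, however, quadrature is not the bottleneck. An exact algorithm must also reproduce exponentially small probabilities, an observation that goes back to the work of Keane and O'Brien on Bernoulli factories \cite{KO}. Combined with a large deviation estimate, it yields the sharp exponent.

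\item \textbf{Section \ref{sec_upper}:} We construct an exact algorithm of matching order, whose cost bound is uniform over all non-increasing $f$, bounded or not. It combines splitting as in \cite{Nummelin}, coins of unknown probability as in \cite{LKPR}, and, for the runtime bound, retrospective sampling as in \cite{PR}.
\end{itemize}

Section \ref{sec_conc} sums up, and the proofs are collected in an appendix.

\section{Anatomy of the simulation problem}\label{sec_model}

\subsection{Technical preliminaries}

Let $L$ be a compound Poisson subordinator with unit intensity, generic jump $J\in(0,\infty)$, and Bernstein function $\Psi_L(z)=1-\IE[e^{-zJ}]$. Let $\M_\beta$ be the set of left-continuous, non-increasing functions $f:(0,\beta]\to[0,\infty)$ that are positive on $(0,\beta)$. The formula $f(s)=1/G^{-1}(s/\beta)$ identifies $\M_\beta$ with the Stieltjes measures of mass $\beta$.

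An \emph{algorithm} knows $\beta$ and the law of $J$, and has a random seed whose law does not depend on $f$. It evaluates $f$ at successive points and eventually returns a number. The next point, the decision to stop, and the output are measurable functions of the seed and the values seen so far. The algorithm is \emph{exact} if, for every $f\in\M_\beta$, it stops almost surely and its output has the law of $X_f$. With $T$ the number of evaluations, put
\[
Q_L(\beta):=\inf_{\text{exact algorithms}}\ \sup_{f\in\M_\beta}\IE_f[T].
\]
The series \eqref{series} shows that $Q_L(\beta)\le\beta$.

Only evaluations of $f$ count in $Q_L$. When we speak of \emph{runtime}, we also charge one unit for each elementary operation on real numbers (including $\exp$, $\log$, and rounding), each memory access, and each uniform, Poisson, binomial, gamma, or beta variate. These variates have generators with uniformly bounded expected time, see \cite[Chapters IX and X]{Devroye}.

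We use the following conditions on the jump law.
\begin{itemize}[leftmargin=3.5em]
\item[(A$_2$)] $\IE[J^2]<\infty$, and the law of $J$ dominates a positive multiple of the uniform law on some interval.
\item[(A$_\alpha$)] For $1<\alpha<2$: on some half-line $[x_0,\infty)$, the law of $J$ has a density between $c_1x^{-1-\alpha}$ and $c_2x^{-1-\alpha}$, where $c_1,c_2>0$.
\end{itemize}
Each implies $\mu:=\IE[J]<\infty$. The letters $c,C$ denote positive constants that depend at most on the law of $J$ and may change from line to line. The total mass of a measure $\lambda$ is $|\lambda|$.

\subsection{The cost of exact simulation}

\begin{theorem}[Optimal number of evaluations]\label{main}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If (A$_\alpha$) holds for some $\alpha\in(1,2]$, then for all sufficiently large $\beta$,
\[
c\,\beta^{\kappa}\le Q_L(\beta)\le C\,\beta^{\kappa},\qquad \kappa:=\frac{\alpha-1}{2\alpha-1}.
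\]
\item If $J$ is unit exponential, there is an exact algorithm whose expected runtime is at most $C\beta^{1/3}$ for all $\beta\ge1$ and $f\in\M_\beta$.
\item If $J$ takes values in a countable set, then $Q_L(\beta)=\beta$ for all $\beta>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (a) follows from Lemmas \ref{lower} and \ref{algorithm}, part (b) is Lemma \ref{runtime}, and part (c) is Lemma \ref{discrete}.
\end{proof}

\begin{example}[The two series of Mai and Scherer]
Exponential jumps satisfy (A$_2$). So the cost of \eqref{MSseries} can be reduced to the order of its cube root, uniformly in $G$, and no further. In contrast, part (c) with $J\equiv1$ shows that the inverse L\'evy measure series is optimal for the class of all compound Poisson laws on $[0,\infty)$ of intensity $\beta$, including the constant.
\end{example}

\section{Lower bounds}\label{sec_lower}

If $\mu<\infty$, we define the non-negative, non-decreasing function
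\[
R(z):=\mu z-\Psi_L(z)=\IE[e^{-zJ}-1+zJ],\qquad z\ge0 .
\]

\begin{lemma}[Lower bound in terms of $\Psi_L$]\label{lower}
Let $\mu<\infty$, and let $m\in\mathbb N$ satisfy
\begin{equation}\label{condition}
\beta\,R\Big(\frac{32\,m^2}{\beta\mu}\Big)\le m .
\end{equation}
Every algorithm that is exact for all $f\in\M_\beta$ with values in $[1,2]$ has $\IE_f[T]>m/8$ for one such $f$. Under (A$_\alpha$), condition \eqref{condition} holds for all $m\le c\beta^\kappa$.
\end{lemma}
\begin{proof}
Deferred to the Appendix.
\end{proof}

\begin{example}[The Bondesson class]
For unit exponential jumps, $R(z)=z^2/(1+z)\le z^2$. Hence $Q_L(\beta)\ge\frac18\lfloor(\beta/1024)^{1/3}\rfloor$. This bound holds even if the Stieltjes measure is known to be concentrated on $[1/2,1]$.
\end{example}

For $\alpha<2$ we have $2(\alpha-1)/(3\alpha)<\kappa$. The next lemma therefore shows that, on the inputs of Lemma \ref{lower}, exact simulation is more expensive than approximate simulation by a power of $\beta$.

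\begin{lemma}[What is the price of exactness?]\label{approx}
Assume (A$_\alpha$) with $\alpha<2$, and let $\gamma>2(\alpha-1)/(3\alpha)$. There is an algorithm with at most $3\lceil\beta^\gamma\rceil$ evaluations such that the total variation distance between its output and $X_f$ tends to zero as $\beta\to\infty$, uniformly over all $f\in\M_\beta$ with values in $[1,2]$.
\end{lemma}
\begin{proof}
Deferred to the Appendix.
\end{proof}

With discrete jumps, a different obstruction appears: the exact value of the sum can reveal its terms.

\begin{lemma}[Optimality of the series for discrete jumps]\label{discrete}
If $J$ takes values in a countable set, then $Q_L(\beta)=\beta$.
\end{lemma}
\begin{proof}
Deferred to the Appendix.
\end{proof}

\begin{remark}[Why finite Stieltjes measures?]
A Bondesson law with infinite Stieltjes measure is the law of $X_f=\int_0^\infty f\,\dd L$, with exponential jumps and a positive, non-increasing $f$, see \cite[Lemma 4.4]{MS}. No algorithm based only on evaluations of $f$ is exact for all these laws. Indeed, fix $f$ and choose $r,x$ such that, with probability at least $1/2$, the run stays in $(0,r]$ and returns at most $x$. Inserting at $r$ a flat piece of length $t$ and height $f(r)$ into $f$ does not affect these runs. But it adds an independent copy of $f(r)L_t$ to $X_f$, so the probability of $[0,x]$ should tend to zero as $t\to\infty$.
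\end{remark}

\section{An exact algorithm of optimal order}\label{sec_upper}

In this section (A$_\alpha$) holds for some $\alpha\in(1,2]$. To see where $\kappa$ comes from, let $f$ decrease evenly from $2$ to $1$ and cut $(0,\beta]$ into $m$ equal cells. The values of $f$ at the end points determine the contribution of a cell up to an error of order $\beta/m^2$. The random fluctuation of this contribution has order $(\beta/m)^{1/\alpha}$. The two agree for $m=\beta^\kappa$, and our task is to absorb the error into the fluctuation without changing the law.

Let $M$ denote a random variable with density $6u(1-u)$ on $[0,1]$. We first isolate a fluctuation of this shape.

\begin{lemma}[A smooth component of $\dd L$]\label{splitting}
There are $p,\delta,h_0>0$ with the following property. For every interval $I$ of length $h\ge h_0$, there is a pair $(\lambda,\lambda')$ of random finite measures on $I$, independent of $M$, such that
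\[
\dd L|_I\stackrel{d}{=}\lambda+M\lambda' .
\]
Moreover, either $\lambda'=0$ or $|\lambda'|\ge\delta h^{1/\alpha}$, and the second case has probability at least $p$.
\end{lemma}
\begin{proof}
Deferred to the Appendix.
\end{proof}

Such a fluctuation can be shifted and scaled by unknown integrals at bounded expected cost.

\begin{lemma}[Sampling with unknown location and scale]\label{factory}
Let $a,b:[0,1]\to[0,\infty)$ be non-increasing, with $b(1)>0$ and
\[
a(0)-a(1)+b(0)\le4\,b(1).
\]
The law of $\int_0^1a+M\int_0^1b$ can be sampled exactly with $T$ evaluations of the pair $(a,b)$ and $O(T)$ further operations, where $\IE[T^{3/2}]$ is bounded by an absolute constant.
\end{lemma}
\begin{proof}
Deferred to the Appendix.
\end{proof}

Let $\lambda\ne0$ be a finite measure on $(s,t]$, where $0<s<t\le\beta$. Let $q_\lambda$ be the quantile function of $\lambda/|\lambda|$ on $(0,1)$, extended by $q_\lambda(0):=s$ and $q_\lambda(1):=t$. The function
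\[
a_\lambda(y):=|\lambda|\,f(q_\lambda(y)),\qquad y\in[0,1],
\]
is non-increasing, has integral $\int f\,\dd\lambda$, and costs one evaluation of $f$ per argument. For $\lambda=0$ we put $a_\lambda:=0$.

\begin{lemma}[The algorithm]\label{algorithm}
For all sufficiently large $\beta$, the following algorithm is exact and satisfies $\IE_f[T]\le C\beta^\kappa$ for every $f\in\M_\beta$.
\begin{enumerate}[label=(\roman*)]
\item Put $s_j:=2^{-j}\beta$, and let $n$ be the largest integer with $s_n\ge\beta^\kappa$. Find the first index $j_*$ that attains
\[
S:=\max_{0\le j\le n}s_j^{1-\kappa}f(s_j),
\]
and put $s_*:=s_{j_*}$. Simulate $X^{(0)}:=\int_{(0,s_{n+1}]}f\,\dd L$ by its series.

\item For $j=0,\dots,n$, cut \emph{block} $j$, the interval $(s_{j+1},s_j]$, into $m_j$ equal half-open \emph{cells}. Here $m_j:=\lceil(s_j\beta)^{\kappa/2}\rceil$ for $j\ne j_*$, and $m_{j_*}:=K:=\lceil s_*^\kappa\rceil$. Evaluate $f$ at all end points.

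\item Draw independent pairs $(\lambda_I,\lambda_I')$ for the cells $I$. In block $j_*$ use Lemma \ref{splitting}. Elsewhere let $\lambda_I$ be a copy of $\dd L|_I$ and $\lambda_I':=0$. Call $I$ \emph{active} if $\lambda_I'\ne0$, and let $K'$ be the number of active cells. If $K'<pK/2$, draw independent copies $M_I$ of $M$, evaluate $f$ at all atoms, and return
\begin{equation}\label{decomposition}
X^{(0)}+\sum_I\int f\,\dd\lambda_I+\sum_{I\text{ active}}M_I\int f\,\dd\lambda_I' .
\end{equation}

\item Otherwise put $a_I:=a_{\lambda_I}$ and $b_I:=a_{\lambda'_I}$ in the blocks $j<n$. In block $n$, evaluate $f$ at all atoms and let $a_I,b_I$ be the constant functions with values $\int f\,\dd\lambda_I$ and $\int f\,\dd\lambda_I'$. Define
\begin{gather*}
\sigma:=\delta\Big(\frac{s_*}{2K}\Big)^{1/\alpha}f(s_*),\qquad w_I:=a_I(0)-a_I(1),\qquad w:=\sum_Iw_I,\\
r_I:=1+\Big\lfloor\frac{w_I}{\sigma}+\frac{w}{K'\sigma}\Big\rfloor,\qquad
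\tilde a_I(y):=\frac1{r_I}\sum_{l=0}^{r_I-1}a_I\Big(\frac{l+y}{r_I}\Big).
\end{gather*}

\item Partition the set of all cells into $K'$ possibly empty groups $\mathcal G_I$, indexed by the active cells $I$, such that $\sum_{I'\in\mathcal G_I}w_{I'}/r_{I'}\le2\sigma$.

\item Independently for each active $I$, run Lemma \ref{factory} with $a=\sum_{I'\in\mathcal G_I}\tilde a_{I'}$ and $b=b_I$. Return $X^{(0)}$ plus the sum of the results.
\end{enumerate}
\end{lemma}
\begin{proof}
Deferred to the Appendix.
\end{proof}

Step (i) is what makes the bound uniform in $f$. It finds a single block whose fluctuations can absorb the errors of all blocks. As written, step (iii) still generates about $\beta$ jumps of $L$, although $f$ is typically evaluated at few of them. For exponential jumps this can be avoided.

\begin{lemma}[Expected runtime for the Bondesson class]\label{runtime}
If $J$ is unit exponential, there is an exact algorithm with expected runtime at most $C\beta^{1/3}$ for all $\beta\ge1$ and $f\in\M_\beta$.
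\end{lemma}
\begin{proof}
Deferred to the Appendix.
\end{proof}

\section{Conclusion}\label{sec_conc}

Given only evaluations of $G^{-1}$, exact simulation of the compound Poisson laws in the Bondesson class has worst-case cost of order $\beta^{1/3}$. Within the wider family \eqref{series}, the cost depends on the integrator: it has order $\beta^{(\alpha-1)/(2\alpha-1)}$ under (A$_\alpha$), and equals $\beta$ for discrete jumps. We have not optimized the constants, so the plain series should remain preferable for moderate $\beta$. The three classes of jump laws treated here are not exhaustive. In particular, we have not determined the cost for singular continuous jump laws, or for continuous jump laws with infinite mean.

\section*{Appendix: Proofs}

Let $\mu<\infty$ and $z>0$, and define $X_g$ by \eqref{series} for any bounded measurable $g\ge0$. The exponential formula for Poisson processes gives
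\begin{equation}\label{laplace}
\log\IE\big[e^{z(\IE X_g-X_g)}\big]=\int_0^\beta R(zg(s))\,\dd s .
\end{equation}
For $Y:=\IE X_g-X_g$, Jensen's inequality gives $e^{z\IE Y_+}\le1+\IE e^{zY}$. Since $\IE Y=0$ and $\log(1+e^x)\le1+x$ for $x\ge0$, it follows that
\begin{equation}\label{deviation}
\IE(X_g-\IE X_g)_+=\tfrac12\,\IE|X_g-\IE X_g|\le\frac1z\Big(1+\int_0^\beta R(zg(s))\,\dd s\Big).
\end{equation}
Under (A$_\alpha$) we also have
\begin{equation}\label{Rbound}
R(z)\le\IE[\min\{zJ,z^2J^2\}]\le Cz^\alpha,\qquad z\ge0 .
\end{equation}
This is clear for $\alpha=2$. For $\alpha<2$, the jumps below $x_0$ contribute at most $(zx_0)^\alpha$, and the others at most $c_2z^\alpha\int_0^\infty\min\{y,y^2\}y^{-1-\alpha}\,\dd y$.

\begin{proof}[Proof of Lemma \ref{lower}]
Let $I_i:=((i-1)\beta/m,i\beta/m]$ for $i=1,\dots,m$. For $\theta\in\{0,1\}^m$, let $f_\theta:=2-(i-\theta_i)/m$ on $I_i$. These functions belong to $\M_\beta$ and take values in $[1,2]$. The means $e_\theta:=\IE X_{f_\theta}$ satisfy
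\[
e_\theta=e_0+\frac{\mu\beta}{m^2}\sum_i\theta_i .
\]
Put $z:=16m^2/(\beta\mu)$ and $x:=e_0+4m/z$. By \eqref{condition}, $\int_0^\beta R(zf_\theta(s))\,\dd s\le m$ for every $\theta$. Hence \eqref{deviation} and Markov's inequality give $\IP(X_{f_0}\le x)\ge1/2$.

Suppose that $\IE_{f_0}[T]\le m/8$, so that $\IP_{f_0}(T>m/2)\le1/4$. With probability at least $1/4$, the run on $f_0$ then visits at most $m/2$ of the intervals and returns at most $x$. Therefore there is a set $V\subset\{1,\dots,m\}$ with $|V|\le m/2$ such that, with probability at least $2^{-m-2}$, the run visits exactly the intervals $I_i$ with $i\in V$ and returns at most $x$.

Let $\theta$ be the indicator of the complement of $V$. For these seeds, the runs on $f_\theta$ and $f_0$ coincide. Exactness on $f_\theta$ yields
\[
\IP(X_{f_\theta}\le x)\ge2^{-m-2}\ge2^{-3m}.
\]
On the other hand, $z(e_\theta-x)\ge z\mu\beta/(2m)-4m=4m$. By \eqref{laplace} and Markov's inequality,
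\[
\IP(X_{f_\theta}\le x)\le e^{m-z(e_\theta-x)}\le e^{-3m},
\]
a contradiction. Finally, \eqref{Rbound} shows that \eqref{condition} holds whenever $m^{2\alpha-1}\le c\beta^{\alpha-1}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{approx}]
We use adaptive stratification in the spirit of \cite{Novak}. Put $m:=\lceil\beta^\gamma\rceil$ and $f(0):=2$. Cut $(0,\beta]$ into $m$ equal intervals, and let $d_i$ be the decrease of $f$ between the end points of the $i$-th one. Cut this interval into $1+\lfloor md_i\rfloor$ equal parts. Since $\sum d_i\le1$, there are at most $2m$ parts. On each of them, length times decrease is at most $\beta/m^2$.

On each part, let $\hat f$ be the value of $f$ at an independent uniform point of that part. Return a sample of $X_{\hat f}$. This takes at most $3m$ evaluations.

The difference $g:=\hat f-f$ satisfies $|g|\le1$ and $\int|g|\le\beta/m$. Its integrals over the parts are independent and centered, so $\IE(\int g)^2\le2\beta^2/m^3$. Condition on $\hat f$, and apply \eqref{deviation} and \eqref{Rbound} to $g_+$ and $g_-$ with $z=(m/\beta)^{1/\alpha}$. If $X_f$ and $X_{\hat f}$ are built from the same $L$, we obtain
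\begin{equation}\label{close}
\IE|X_{\hat f}-X_f|\le C\big(\beta m^{-3/2}+(\beta/m)^{1/\alpha}\big)=o(\beta^{1/\alpha}).
\end{equation}

Now fix $k\in\mathbb N$, cut $(0,\beta]$ into $k$ equal intervals, and apply Lemma \ref{splitting} to each. Outside an event of probability at most $(1-p)^k$, the variable $X_f$ has, given the measures, an independent summand $MB$ with $B\ge\delta(\beta/k)^{1/\alpha}$. The density of $MB$ is unimodal with maximum $3/(2B)$. So for $t>0$ and an independent uniform $U$ on $[0,1]$,
\[
d_{TV}(X_f,X_f+tU)\le(1-p)^k+Ct\,(k/\beta)^{1/\alpha}.
\]
The same holds for $X_{\hat f}$, since $\hat f\ge1$. Moreover,
\[
d_{TV}(X_f+tU,X_{\hat f}+tU)\le\IE|X_{\hat f}-X_f|/t .
\]
Take $t=\varepsilon\beta^{1/\alpha}$, and use the triangle inequality and \eqref{close}. Letting $\beta\to\infty$, then $\varepsilon\to0$, then $k\to\infty$ proves the claim, as all bounds are uniform in $f$.
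\end{proof}

\begin{proof}[Proof of Lemma \ref{discrete}]
Let $D$ be the countable set of finite sums of values of $J$, including $0$. Fix $m$, and let $I_1,\dots,I_m$ be as in the proof of Lemma \ref{lower}. Give an exact algorithm the random input $f:=v_i$ on $I_i$, where the $v_i$ are independent and uniform on $(2-i/m,2-(i-1)/m)$. If $\Delta\in D^m$ is the vector of increments of $L$ over the intervals, then $X_f=\langle\Delta,v\rangle$.

For almost every $v$, the map $y\mapsto\langle y,v\rangle$ is injective on $D^m$. By exactness, the output thus almost surely equals $\langle\Delta^*,v\rangle$ for a unique $\Delta^*\in D^m$, and $\Delta^*$ has the law of $\Delta$.

Fix $i$ and $y\in D^m$ with $y_i\ne0$. Also fix the seed and all $v_j$ with $j\ne i$. If the run stops without visiting $I_i$ for one value of $v_i$, then it is the same run for every value of $v_i$. Its output equals $\langle y,v\rangle$ for at most one of them. By Fubini's theorem and a countable union, the algorithm almost surely visits every $I_i$ with $\Delta_i^*\ne0$. Therefore
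\[
\sup_f\IE_f[T]\ge\sum_{i=1}^m\IP(\Delta_i\ne0)=m\,(1-e^{-\beta/m}).
\]
Letting $m\to\infty$ gives $Q_L(\beta)\ge\beta$, and \eqref{series} gives equality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{splitting}]
Suppose that $Y\ge0$ satisfies $\IP(Y\in\dd y)\ge\frac{3q}{2u}\,\dd y$ on an interval $[y_0,y_0+u]$. The density of $M$ is at most $3/2$, so the law of $Y$ is a mixture that gives weight $q$ to the law of $y_0+uM$. Thus $Y\stackrel d=Y_0+MY_1$, where $(Y_0,Y_1)$ is independent of $M$, $Y_0\ge0$, $Y_1\in\{0,u\}$, and $\IP(Y_1=u)=q$.

In both cases below we condition on part of the randomness. On an event whose probability is bounded below, we find $\dd L|_I=\nu_0+Y\nu_1$ with conditionally fixed measures $\nu_0,\nu_1$ and with $Y$ as above. There we put $\lambda:=\nu_0+Y_0\nu_1$ and $\lambda':=Y_1\nu_1$. Off this event we put $\lambda:=\dd L|_I$ and $\lambda':=0$. It remains to achieve $q\ge c$ and $u|\nu_1|\ge ch^{1/\alpha}$.

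\emph{The case $\alpha<2$.} Let $u:=h^{1/\alpha}\ge x_0$. The number of jumps in $I$ with size in $[u,2u]$ is Poisson with mean at least $c_12^{-1-\alpha}$. If there is such a jump, let $Y$ be the size of the first one. Condition on all jump times, on which jump this is, and on all other sizes. Then $\nu_1$ is a unit point mass, and $Y$ has density at least $c_12^{-1-\alpha}/(c_2u)$ on $[u,2u]$, as required.

\emph{The case $\alpha=2$.} By (A$_2$), we may mark each jump independently with a probability $q_0>0$ such that the marked jumps have sizes $x_1+x_2U_k$. Here $x_1\ge0$, $x_2>0$, and the $U_k$ are iid uniform on $[0,1]$. Put $k_0:=\lfloor q_0h/4\rfloor$. For large $h$, there are at least $2k_0+1$ marked jumps with probability at least $1/2$.

Let $Y$ be the median of $U_1,\dots,U_{2k_0+1}$. Write the smaller values as $YV_k$ and the larger values as $V_k+Y(1-V_k)$. The $V_k$ are iid uniform, and $Y$ is independent of them and of the labels ``smaller'', ``median'', and ``larger''. Conditionally on everything but $Y$, we have $\dd L|_I=\nu_0+Y\nu_1$, where $|\nu_1|/x_2$ is one plus a sum of $2k_0$ independent uniforms. Hence $|\nu_1|\ge x_2k_0$ with probability at least $1/2$.

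On $[\frac12,\frac12+u]$ with $u:=1/(4\sqrt{k_0})$, the density of $Y$ is
\[
(2k_0+1)\binom{2k_0}{k_0}4^{-k_0}\big(1-(2y-1)^2\big)^{k_0}\ge\tfrac34\sqrt{k_0}.
\]
Thus we may take $q=1/8$, and $u|\nu_1|\ge x_2\sqrt{k_0}/4\ge c\sqrt h$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{factory}]
Subtract $a(1)$ from $a$, and divide both functions by $a(0)-a(1)+b(0)$. We may then assume that $a$ and $a+b$ take values in $[0,1]$, and that $B:=\int_0^1b\ge1/4$. Put $A:=\int_0^1a$.

\emph{Step 1: A coin with success probability $(x-A)_+$, for $x\in[0,1]\setminus\{A\}$.} Draw independent uniforms $U,V$. For $l\ge0$ and $y\in[0,1]$, let
\[
A_l(y):=2^{-l}\sum_{k=0}^{2^l-1}a\big((k+y)2^{-l}\big).
\]
The intervals $[A_l(1),A_l(0)]$ are nested, contain $A$, and have length at most $2^{-l}$. The variable $A_l(U)$ lies in the $l$-th interval and has mean $A$. For $l=0,1,\dots$, proceed as follows:
\begin{itemize}
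\item if $V>x-A_l(1)$, return $0$;
\item otherwise, if $x\ge A_l(0)$, return $\mathbf 1_{\{V\le x-A_l(U)\}}$;
\item otherwise, go to level $l+1$.
\end{itemize}
If $x<A$, the second rule never applies and the first eventually does. If $x>A$, let $l_*$ be the first level with $x\ge A_{l_*}(0)$, which does not depend on $U,V$. The output is always $\mathbf 1_{\{V\le x-A_{l_*}(U)\}}$, because an exit by the first rule at a level $l\le l_*$ implies $V>x-A_l(1)\ge x-A_{l_*}(U)$. Since $x-A_{l_*}(U)\in[0,1]$, the success probability is $x-A$.

\emph{Step 2: Its cost.} The procedure goes beyond level $l$ only if $x\in[A_l(1),A_l(0)]$ and $V\le2^{-l}$. For uniform $x$, this has probability at most $4^{-l}$. A run that ends at level $l$ takes at most $4\cdot2^l$ evaluations. As $\sum_l2^{3l/2}4^{-l}<\infty$, the cost has a bounded moment of order $3/2$.

\emph{Step 3: Rejection.} Applying Step 1 to the function $y\mapsto1-(a+b)(1-y)$ and the point $1-x$ gives a coin with success probability $(A+B-x)_+$. In each round, draw a uniform $x$, toss both coins independently, and accept $x$ if both succeed. The accepted value has density proportional to $(x-A)_+(A+B-x)_+$, so it has the law of $A+MB$.

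A round succeeds with probability $B^3/6\ge1/384$. The cost $T_i$ of round $i$ is independent of the event that this round is reached. Minkowski's inequality therefore bounds the $L^{3/2}$-norm of the total cost by $\|T_1\|_{3/2}\sum_{i\ge0}(383/384)^{2i/3}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{algorithm}]
\emph{The steps can be carried out.} For large $\beta$ we have $n\ge1$, so $S>0$ and $\sigma>0$. The cells of block $j_*$ have length $s_*/(2K)\ge s_*^{1-\kappa}/4$. This exceeds $h_0$ for large $\beta$, because $s_*\ge\beta^\kappa$.

The function $\tilde a_I$ is non-increasing and has the same integral as $a_I$. By telescoping, $\tilde a_I(0)-\tilde a_I(1)=w_I/r_I$. Each of these numbers is less than $\sigma$, and their sum is less than $K'\sigma$. Go through the cells in order, and close a group as soon as its sum reaches $\sigma$. This produces at most $K'$ groups, each with sum at most $2\sigma$, as required in (v).

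For an active cell, $b_I(1)\ge|\lambda_I'|f(s_*)\ge\sigma$. We also have $b_I(0)\le2b_I(1)$. Indeed, $b_I$ is constant if $j_*=n$, and otherwise the choice of $j_*$ gives $f(s_*/2)\le2^{1-\kappa}f(s_*)$. In step (vi) we therefore have
\[
a(0)-a(1)+b(0)\le2\sigma+2b(1)\le4b(1),
\]
so Lemma \ref{factory} applies.

\emph{Exactness.} For given $f$ the cells are deterministic. By independence of the increments of $L$ and Lemma \ref{splitting}, the variable \eqref{decomposition} has the law of $X_f$. Condition on $X^{(0)}$ and all pairs $(\lambda_I,\lambda_I')$. If $K'<pK/2$, the algorithm returns \eqref{decomposition} itself. Otherwise the results in (vi) are independent, and the result for $I$ has the law of
\[
\sum_{I'\in\mathcal G_I}\int f\,\dd\lambda_{I'}+M_I\int f\,\dd\lambda_I' .
\]
In both cases the output has the same conditional law as \eqref{decomposition}.

\emph{Cost of steps (i)--(v).} Since $n\le\log_2\beta$, the number $m$ of cells satisfies
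\[
m\le K+\sum_{j=0}^n\big(1+2^{-j\kappa/2}\beta^\kappa\big)\le C\beta^\kappa .
\]
The expected number of jumps in $(0,s_n]$, which covers $X^{(0)}$ and block $n$, is $s_n<2\beta^\kappa$.

The number $K'$ dominates a binomial variable with parameters $K$ and $p$. Chernoff's bound gives $\IP(K'<pK/2)\le e^{-pK/8}$, where $K\ge\beta^{\kappa^2}$. The total number of atoms is Poisson with mean at most $\beta$. By the Cauchy--Schwarz inequality, the exceptional branch in (iii) has expected cost at most $(\beta+1)e^{-pK/16}\le C$.

\emph{Cost of step (vi).} The definition of $\kappa$ is equivalent to $\kappa+(1-\kappa)/\alpha=1-\kappa$. On the event $K'\ge pK/2$, it follows that
\begin{equation}\label{capacity}
K'\sigma\ge c\,s_*^{\kappa+(1-\kappa)/\alpha}f(s_*)=c\,S .
\end{equation}
One evaluation of $\tilde a_I$ takes at most $r_I$ evaluations of $f$. By Lemma \ref{factory}, the conditional expected cost of (vi) is at most a constant times
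\begin{equation}\label{cost}
K'+\sum_Ir_I\le2m+\frac w\sigma+\frac{m\,w}{K'\sigma}\le Cm\Big(1+\frac wS\Big),
\end{equation}
where we used $K'\le m$ and \eqref{capacity}.

It remains to show that $\IE w\le CS$. Block $n$ contributes nothing to $w$. A cell of block $j<n$ has length $s_{j+1}/m_j$, so $\IE|\lambda_I|\le\mu s_{j+1}/m_j$. The decreases of $f$ over the cells of this block add up to at most $f(s_{j+1})\le Ss_{j+1}^{\kappa-1}$. The block thus contributes at most $\mu Ss_{j+1}^\kappa/m_j$ to $\IE w$. This is at most $\mu S\,2^{-j\kappa/2}$ for $j\ne j_*$, and at most $\mu S$ for $j=j_*$. Summing over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{runtime}]
For bounded $\beta$, use the series. For large $\beta$, we implement Lemma \ref{algorithm} with $\alpha=2$ without listing the atoms.

\emph{Representation of a cell.} Given that a cell $I$ contains $N\ge1$ jumps, we have $\dd L|_I\stackrel d=Y\nu$. Here $Y$ has the gamma density $\pi_N$ of shape $N$, and $\nu$ is an independent random probability measure. The atoms of $\nu$ are the order statistics $\xi_{(1)}<\dots<\xi_{(N)}$ of $N$ uniforms on $I$. Its weights are the spacings of independent uniforms $\eta_1,\dots,\eta_{N-1}$ on $[0,1]$. Thus
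\[
q_\nu(y)=\xi_{(1+\#\{k:\,\eta_k<y\})},\qquad 0<y<1 .
\]
Initially we draw only $N$ and $Y$.

\emph{Splitting in constant time.} Let $I$ be a cell of block $j_*$, of length $h$. If $N\ge h/2$ and $u:=(Y-N)/\sqrt N\in[0,1]$, declare $I$ active with probability
\[
4u(1-u)\,\frac{\pi_N(N+\sqrt N)}{\pi_N(Y)} .
\]
This expression is elementary, and it is at most one because $\pi_N$ decreases on $[N,\infty)$. Given $N$ and activity, $u$ has the law of $M$. Put $(\lambda,\lambda'):=(N\nu,\sqrt N\nu)$ if $I$ is active, and $(\lambda,\lambda'):=(Y\nu,0)$ otherwise. Both measures are zero if $N=0$.

Given $N\ge h/2$, the probability of activity is $\frac23\sqrt N\,\pi_N(N+\sqrt N)$, which is bounded below by Stirling's formula. This pair therefore has the properties in Lemma \ref{splitting}, with absolute constants.

\emph{Steps (i)--(v).} The numbers $K',w_I,r_I$ and the groups depend only on total masses and on the values of $f$ at the end points of the cells. They are computed in time $O(m)$. For $X^{(0)}$, in block $n$, and in the exceptional branch, we generate all atoms in linear time. The proof of Lemma \ref{algorithm} bounds the expected time for all of this by $C\beta^{1/3}$.

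\emph{Step (vi).} In the blocks $j<n$, we reveal $q_\nu$ on demand from its conditional law, which leaves all joint laws unchanged. At a new argument $y$, the count $\#\{k:\eta_k<y\}$ is obtained by one binomial variate from the counts at the two nearest revealed arguments, with $0$ and $1$ as initial boundaries. The required order statistic is either known already or obtained by one beta variate from its two nearest revealed neighbors. An evaluation therefore takes constant time once the neighboring arguments are found.

To find them, first reveal $q_\nu$ at $1/r_I,\dots,(r_I-1)/r_I$ in increasing order. Then keep a balanced search tree for each of the $r_I$ subintervals. The cell $I$ takes part in at most two runs of Lemma \ref{factory}, one through $\tilde a_I$ and one through $b_I$. Let $T$ and $T'$ be their numbers of evaluations, with $T'=0$ if $I$ is not active. Each tree receives at most $T+T'$ new entries, so the time spent on $I$ is at most
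\[
C\,r_I+C\,(r_IT+T')\log(2+T+T')\le C\,r_I\,\big(1+T^{3/2}+T'^{\,3/2}\big).
\]
By Lemma \ref{factory}, its expectation given the measures is at most $Cr_I$. Summing over $I$, and using \eqref{cost} and $\IE w\le CS$, gives expected time at most $Cm\le C\beta^{1/3}$.
\end{proof}

\end{document}
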